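# The Calibration Curve Determines Minimax Localization of Anomalous Patterns in Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Neill, and Chen (2022) calibrate nonparametric scan statistics by the curve $\alpha'(k,\alpha)$: the null expectation of the largest fraction of $\alpha$-significant nodes in a connected set of size $k$. We prove that this curve determines how well any method can localize an anomaly. Suppose that an unknown connected $k$-set contains $\beta k\gg\log n$ affected nodes, with p-values below $\alpha$. On every connected $n$-node graph, the minimax number of errors per affected node is the odds of $\alpha'$ divided by the odds of $\beta$, capped at one. For $\beta$ bounded away from one, this holds up to an arbitrarily small additive error and a graph-independent constant factor in $\alpha$. One algorithm attains the bound without knowing $k$, $\beta$ or $\alpha$, and without computing $\alpha'$. Its precision is guaranteed, and it runs in time $O(|E|n^{\varepsilon})$ when $\beta$ is bounded below. For Gaussian signals we deduce the sharp localization threshold $\sqrt{2\log d_k}$ as $d_k\to\infty$, where $kd_k$ is the largest neighborhood size of a connected $k$-set.

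## 1 Introduction

An alarm in a disease surveillance system or a sensor network is most useful when it says which nodes are affected. Nonparametric scan statistics address this by searching for a connected subgraph that is rich in small p-values. Wang, Neill, and Chen (2022) observed that noise alone produces such subgraphs. They replaced the nominal level $\alpha$ in the score by the null benchmark $\alpha'(k,\alpha)$, and obtained large empirical gains in precision.

Their search is heuristic, and they point out that the field lacks a method that is both scalable and provably accurate. Their work also raises a more basic question: is $\alpha'$ a correction for one particular score, or a limit for every method? We resolve both issues. Our **main contributions** are:

- We prove that no estimator can avoid missing a fraction of the affected nodes given by an explicit odds ratio involving $\alpha'$ (Theorem 1).
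- We give an adaptive, almost-linear-time algorithm that matches this bound on every graph, although maximizing the scan statistic is NP-hard (Theorem 2 and Corollary 3).
- We show that $\alpha'$ also controls searches that may use a large fixed subgraph for free (Proposition 4). This is what allows a relaxed search to lose no constant factor in recall.
- We find the sharp threshold for localizing a connected Gaussian anomaly in an arbitrary graph with growing neighborhoods (Theorem 5).

## 2 Related Work

*Algorithms* for connected scan statistics include greedy growth (Chen and Neill 2014), exact search (Speakman, McFowland, and Neill 2015), and color coding (Cadena, Chen, and Vullikanti 2019). The last two can take time exponential in the size of the anomaly. Their guarantees concern the score and not the recovered nodes.

*Detection* has a large minimax theory (Addario-Berry et al. 2010; Arias-Castro, Candès, and Durand 2011; Sharpnack, Krishnamurthy, and Singh 2013; Qian and Saligrama 2014). It asks only whether an anomaly is present.

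*Localization* is sharply understood without graph structure (Butucea et al. 2018). Krishnamurthy (2016) studies exact recovery by maximum likelihood for general families. Chitra et al. (2021) study the size bias of maximum likelihood, and note that it lacks guarantees for connected subgraphs.

The closest result is due to Lee et al. (2025). For any family of sets planted in Bernoulli noise, they characterize the minimax error, up to a constant factor in the noise level, through modified fractional expectation thresholds. Their theorem covers our model. However, those thresholds are variational problems of exponential size, and no efficient estimator is expected at that generality, which includes planted clique. For connected anomalies in any graph, we reduce the answer to the single number $\alpha'(k,\alpha)$ and attain it efficiently and adaptively.

*Techniques.* Lemma A.2 is one round of the sprinkling argument of Alweiss et al. (2021), Frankston et al. (2021), and Park and Pham (2024). The overlap calculation in our lower bound follows Mossel et al. (2022). Artificial controls come from target-decoy search (Elias and Gygi 2007) and knockoffs (Barber and Candès 2015). Our subroutines use color coding (Alon, Yuster, and Zwick 1995), the recursion of Dreyfus and Wagner (1971), and prize-collecting Steiner trees (Goemans and Williamson 1995).

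## 3 Limits of Localization

Let $G=(V,E)$ be a connected graph with $n\ge3$ nodes. Let $V_q$ contain each node independently with probability $\min(q,1)$. The calibration curve is

$$\alpha'(k,q)=\frac1k\,\mathbb E\max_{S\text{ connected},\ |S|=k}|S\cap V_q|.$$

It is nondecreasing in $q$ and at least $\min(q,1)$. Allowing $|S|\le k$ does not change it, since connected sets can be enlarged.

Let $\mathcal P(k,m,\alpha)$ be the following class of distributions. An *affected set* $A$ of $m$ nodes lies inside a connected set of $k$ nodes. The p-values are independent, uniform on $[0,\alpha]$ in $A$, and uniform on $[0,1]$ elsewhere. Write $\beta=m/k$, and define the minimax risk

$$\mathcal R(k,m,\alpha)=\inf_{\hat A}\ \max_{\mathcal P(k,m,\alpha)}\ \frac{\mathbb E|\hat A\,\triangle\,A|}{m}.$$

Our results are stated through the function

$$\psi(\beta,a)=\frac{a(1-\beta)}{\beta(1-a)}\quad\text{for }a<\beta,\qquad \psi(\beta,a)=1\quad\text{for }a\ge\beta,$$

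which is nondecreasing in $a$.

To interpret $\psi$, suppose that noise produces connected sets with a fraction $a$ of significant nodes. Then $k-m$ insignificant nodes can link together $h$ chance significant nodes, where $h/(h+k-m)=a$. For $a<\beta$ the solution is $h=\psi(\beta,a)m$. Our first theorem shows that this many affected nodes can indeed be disguised as noise.

**Theorem 1.** *For every $\eta\in(0,1/2]$ there is a constant $K$ with the following property. Take any $G$, any $\alpha\in(0,1]$, and any $K\log n\le m\le k\le n$. Put $a=(1-\eta)\alpha'(k,\alpha/K)$. For every estimator $\hat A$, possibly randomized, some member of $\mathcal P(k,m,\alpha)$ has*

$$\mathbb E|\hat A\cap A|\le\big(1-\psi(\beta,a)+\eta\big)m+\eta\,\mathbb E|\hat A|.$$

*Proof.* See Appendix C. ∎

## 4 Decoy-Calibrated Scan

The matching upper bound needs no model for the affected p-values. It also allows conservative null p-values, such as ranks against historical data.

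**Theorem 2.** *For all $\eta,\varepsilon\in(0,1/2]$ there are a constant $K$ and a randomized algorithm with the following properties. Its input is $G$, the p-values, and a floor $\beta_0\in[1/n,1]$. It returns a set $\hat A$ in time $O_{\eta,\varepsilon}(|E|\,n^{\varepsilon}\beta_0^{-2})$.*

*Fix a set $A$, arbitrary p-values on $A$, and a connected set $S\supseteq A$ of size $k$. Let the other p-values be independent, with $\mathbb P(p_v\le t)\le t$ for all $t$. Then, with probability at least $1-1/n$:*

*(a) (Precision) $|\hat A\setminus A|\le\eta|\hat A|$.*

*(b) (Recall) For every $\alpha\in[n^{-2},1]$, put $m=|\{v\in A:p_v\le\alpha\}|$ and $a=\alpha'(k,K\alpha)$. If $m\ge\max(K\log n,\beta_0k)$ and $a\le1-\eta$, then*

$$|\hat A\cap A|\ge\big(1-\psi(m/k,a)-\eta\big)m.$$

*Proof.* See Appendix B. ∎

Part (a) assumes nothing about $A$, since $S=V$ is allowed. In particular, under the global null the output is empty with probability at least $1-1/n$. By conditioning, the theorem covers random signals, including Gaussian shifts and the piecewise constant Berk–Jones alternative. The choice $\beta_0=1/n$ removes the floor and keeps the running time polynomial.

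**Corollary 3.** *For every $\eta\in(0,1/2]$ there is a constant $K$ such that, on every $G$, whenever $K\log n\le m\le(1-\eta)k$ and $n^{-2}\le\alpha\le1$,*

$$\psi\big(\beta,\alpha'(k,\alpha/K)\big)-\eta\ \le\ \mathcal R(k,m,\alpha)\ \le\ \psi\big(\beta,\alpha'(k,K\alpha)\big)+\eta.$$

*Hence $|\mathcal R(k,m,\alpha)-\psi(\beta,\alpha'(k,\alpha))|\le2\eta$ at all dyadic levels $\alpha$ in this range, with at most $2\lceil\log_2K\rceil/\eta$ exceptions.*

*Proof.* See Appendix C. ∎

### 4.1 An Efficient Algorithm

The algorithm hides the significant nodes among many random decoys. Without knowing which are which, it builds a short list of suspicious nodes. It then deletes the decoys. An unaffected node on the list is very likely to be a decoy, so any short list gives high precision. The work lies in making the list contain enough affected nodes.

We use the following published result.

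**PCST guarantee** (Hegde, Indyk, and Schmidt 2014; see also Feofiloff et al. 2010). Given nonnegative edge costs $c$ and node prizes $\pi$ with $b$ bits each, one can find in time $O(b|E|\log n)$ a tree $T_0$ such that, for every tree $T'$ in $G$,

$$c(T_0)+2\pi(V\setminus T_0)\le 2c(T')+2\pi(V\setminus T').\tag{1}$$

Let $\delta$ be the largest power of two with $\delta\le\eta/10$. Let $\ell=\lceil c_0\varepsilon\log n\rceil$ for a small absolute constant $c_0$, and let $\Lambda$ be a large constant depending on $\delta$. If $n$ is below a constant $n_0(\eta,\varepsilon)$, the algorithm returns $\emptyset$.

**Algorithm 1.** Perform one *run* for each choice of

- a dyadic level $\hat\alpha\in[n^{-2},1/\Lambda]$;
- powers of two $\hat m,\hat k$ with $16\delta^{-1}\log n\le\hat m\le\hat k\le2n$;
- an integer power $\theta$ of $1-\delta$ in $[\eta/2,\,1/(\delta\beta_0)]$.

A run has four steps. Put $g=\delta\hat m/4$.

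1. **Add decoys.** Let $R=\{v:p_v\le\hat\alpha\}$. Let $W=R\cup Z'$, where $Z'$ is an independent copy of $V_{\Lambda\hat\alpha}$.
2. **Form groups.** A *group* is a set of $j$ nodes of $W$, with $\ell\le j<2\ell$, contained in a connected set that has at most $\theta j+1$ nodes outside $W$. That connected set is its *witness*. Compute an inclusion-maximal family of disjoint groups. Witnesses may overlap.
3. **Build a list.** Start with $\mathcal L=\emptyset$ and repeat the following $8/\delta^2$ times.
   - Let $U$ be the union of the groups not yet listed. Compute $T_0$ as in (1), with unit edge costs and prize $\lambda=2\hat k/(\delta\hat m)$ on each node of $U$.
   - Cover $T_0$ by at most $|T_0|/\hat k+1$ connected sets of size at most $2\hat k$ (Lemma A.1). Let $T$ be the one containing the most nodes of $U$.
   - Move unlisted groups that meet $T$ into $\mathcal L$, until at least $g$ nodes have been moved or no such group remains.
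4. **Remove decoys.** Keep $\mathcal L\cap R$ as a candidate if it has at least $\delta\hat m$ nodes.

Return the largest candidate over all runs, or $\emptyset$ if there is none.

### 4.2 An Upper Envelope for Noise

Step 2 solves only subproblems with $O(\varepsilon\log n)$ terminals. Step 3 connects the resulting groups crudely. The algorithm therefore searches a much larger class than the connected $k$-sets. The next result shows that noise gains almost nothing from this freedom.

**Proposition 4.** *For all $\zeta\in(0,1/2]$ and $C\ge1$ there is a constant $K_0\ge2$ with the following property. Suppose that $\alpha'(k,K_0q)\le a<1$ and $ak\ge K_0\log n$. Let $B$ be a fixed connected set with $|B|\le Ck$. With probability at least $1-e^{-Cak}$, every connected $H\supseteq B$ satisfies*

$$|H\cap V_q|\le(1+\zeta)\,a\,|H\setminus B|+\zeta ak.\tag{2}$$

*Proof.* See Appendix A. ∎

The free set $B$ may be much larger than $k$, yet the slope in (2) is essentially $a$. The reason is that a dense attachment to a small part of $B$ could be reproduced many times, using separate portions of a denser noise set. All the copies would share that one part, and together they would beat the calibration curve.

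## 5 Case Studies

**Gaussian signals.** The main experiments of Wang, Neill, and Chen use independent observations $x_v\sim N(\mu\mathbf 1\{v\in S\},1)$, with $S$ connected of size $k$ and $\mu\ge0$. Accuracy is measured by the F-score $2|\hat A\cap S|/(|\hat A|+k)$. Let $N[S]$ be $S$ together with its neighbors, and put

$$d_k=\frac1k\max_{S\text{ connected},\ |S|=k}|N[S]|.$$

This is a normalized vertex version of the exterior degree in their neighborhood bound. Appendix D shows that, for $0<q<1$,

$$\alpha'(k,q)\le\frac{\log(2ed_k)+k^{-1}\log n}{\log(1/q)}.\tag{3}$$

**Theorem 5.** *Take any sequence of connected graphs and sizes $k$ with $k/\log n\to\infty$ and $d_k\to\infty$. Fix $\gamma\in(0,1)$.*

*(a) Suppose $\mu\ge(1+\gamma)\sqrt{2\log d_k}$. Run Algorithm 1 with $\beta_0=1/2$ and any fixed $\eta\le\gamma/3$. Its precision and recall for $S$ are at least $1-2\eta$ with probability tending to one, uniformly in $S$.*

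*(b) Suppose $\mu\le(1-\gamma)\sqrt{2\log d_k}$. Then the worst-case expected F-score of every estimator tends to zero.*

*Proof.* See Appendix D. ∎

On the complete graph this is the classical threshold $\sqrt{2\log(n/k)}$. On any other graph, the largest neighborhood of a connected $k$-set takes the place of $n$.

**Trees.** The risk can converge to a value strictly between zero and one. Take the complete $D$-ary tree of depth three, with $k=D\to\infty$ and $\alpha=D^{-2}\log D$. By (3), $\alpha'(k,K\alpha)\le1/2+o(1)$.

Conversely, fix the root and $\lceil D/\sqrt{\log D}\,\rceil$ of its children. With high probability, many more than $k$ of the leaves below these children lie in $V_{\alpha/K}$. Each can be attached using two nodes, so $\alpha'(k,\alpha/K)\ge1/2-o(1)$. For fixed $\beta\in(0,1)$, Corollary 3 gives $\mathcal R\to\min\{1,(1-\beta)/\beta\}$.

**Complete graphs.** Some slack in $\alpha$ is necessary. Take $k=2m$, $\alpha n=m/2$ and $\log n\ll m\ll n$. Then $\alpha'\to1/4$ and $\psi\to1/3$. Under the uniform prior, each significant node is affected with posterior probability close to $2/3$, so $\mathcal R\to1/2$.

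## 6 Limitations and Conclusions

The constant $K$ from our proofs is exponential in a power of $1/(\eta\varepsilon)$, and we make no claim about practical performance. We assume independent null p-values and at least $K\log n$ affected nodes. The output estimates the affected nodes and need not be connected.

Theorem 1 takes the worst placement of the affected nodes inside the connected set. If they are placed independently at random, as in the Berk–Jones alternative, Theorem 2 still applies, but we do not claim that it is tight. Theorem 5 has no such qualification.

Within this scope, the calibration curve is a property of the estimation problem itself. On every graph it gives the fraction of an anomaly that must be lost, and the rest can be recovered efficiently with guaranteed precision.

# Technical Appendix

## A The Noise Envelope

### A.1 Two lemmas

**Lemma A.1 (standard tree splitting).** *Let $t\ge1$ be an integer, and mark some non-root nodes of a rooted tree. The non-root nodes can be partitioned into sets $D_0,\dots,D_r$ such that:*

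- *$D_i\cup\{v_i\}$ is connected for some $v_i\notin D_i$, and $v_0$ is the root;*
- *$D_0$, which may be empty, has fewer than $t$ marks;*
- *every other $D_i$ has at least $t$ and fewer than $2t$ marks.*

*In particular, a connected set of size $N$ is covered by at most $N/t+1$ connected subsets of size at most $2t$.*

*Proof.* While at least $t$ marks remain, take a deepest node $v$ with at least $t$ marked proper descendants. The subtree of each child of $v$ has at most $t$ marks. Collect these subtrees until they hold at least $t$ marks, and remove them as one part. The final remainder is $D_0$. A post-order traversal does this in linear time. For the last claim, mark all non-root nodes of a spanning tree. ∎

**Lemma A.2 (sprinkling).** *For a nonempty family $\mathcal F$ of subsets of $V$, put $X(W)=\max_{D\in\mathcal F}|D\cap W|$. Let $x\ge0$ and $j\ge1$ be integers, and let $1\le M\le1/q$. Then*

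$$\mathbb P\big(X(V_q)\ge x+j\big)\ \mathbb P\big(X(V_{Mq})\le x\big)\le2^{x+j}M^{-j}.$$

*Proof.* Take independent $Z\sim V_q$ and $Z'\sim V_{Mq}$, and let $W=Z\cup Z'$. If $X(W)\ge x+j$, select $x+j$ nodes of $W$ lying in one member of $\mathcal F$, by a rule depending only on $W$.

Given $W$, its nodes lie outside $Z'$ independently, each with probability at most $1/M$. If $X(Z)\ge x+j$ and $X(Z')\le x$, then the selection exists and at least $j$ selected nodes lie outside $Z'$. This has probability at most $\binom{x+j}{j}M^{-j}$. ∎

### A.2 Proof of Proposition 4

Put $\sigma=\zeta/10$, $\xi=\sigma^2/(2C)$, $t=\lfloor\sigma k\rfloor$ and $u_0=\lceil\xi k\rceil$. We choose $M$ large in terms of $\zeta$ and $C$, and then $K_0\ge M/\xi$ large. Since $k\ge K_0$, we have $u_0\le\sigma^2k/C\le\sigma k/2\le t$. Since $a<1$, we have $K_0q\le a$.

**Step 1: replication.** Fix a connected set $B'$ with $|B'|\le2t$, and an integer $u\in[u_0,2t]$. Let $\mathcal F$ consist of the sets $D\subseteq V\setminus B'$ with $|D|\le u$ and $B'\cup D$ connected. Define $X$ as in Lemma A.2.

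Put $J=\lfloor(k-2t)/u\rfloor$, so that $(1-4\sigma)k/u\le J\le1/\xi$. Split $V_{JMq}$ at random into $J$ disjoint classes, each distributed as $V_{Mq}$. For each class, take a member of $\mathcal F$ attaining $X$. The union of these members with $B'$ is connected and has at most $k$ nodes. Because the classes are disjoint,

$$J\,\mathbb EX(V_{Mq})\le k\,\alpha'(k,JMq)\le ak.$$

Thus $\mathbb EX(V_{Mq})\le(1+5\sigma)au$. With $x=\lfloor(1+7\sigma)au\rfloor$, Markov's inequality gives $\mathbb P(X(V_{Mq})\le x)\ge\sigma$.

**Step 2: an exponential tail.** Apply Lemma A.2 with $j=\lceil\sigma au\rceil$. We have $x+j-1\le(1+8\sigma)au$, $x+j\le3j/\sigma$ and $j\ge\sigma\xi ak$. For large $M$,

$$\mathbb P\big(X(V_q)>(1+8\sigma)au\big)\le\sigma^{-1}\big(8^{1/\sigma}/M\big)^j\le e^{-(C+1)ak}.\tag{4}$$

Also, $|B\cap V_q|$ is binomial with mean at most $Cak/K_0$. For large $K_0$,

$$\mathbb P\big(|B\cap V_q|>\sigma ak\big)\le\big(eC/(\sigma K_0)\big)^{\sigma ak}\le e^{-(C+1)ak}.\tag{5}$$

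**Step 3: decomposition.** Cover $B$ by connected subsets $B_1,\dots,B_r$ of size at most $2t$, with $r\le\min(n,3C/\sigma)$. Use (5), and use (4) for every $u$ and every $B'$ that is a singleton or one of the $B_i$. There are at most $3n^2$ bad events. Since $ak\ge K_0\log n$, with probability at least $1-e^{-Cak}$ none occurs. Assume this.

Let $H\supseteq B$ be connected. Assign each component of $G[H\setminus B]$ to an adjacent $B_i$. For each $i$, contract $B_i$ to a root and take a spanning tree of this root and its assigned components. Apply Lemma A.1 with all non-root nodes marked.

This partitions $H\setminus B$ into sets $D$ of size less than $2t$, each attached to a singleton or to some $B_i$. Each therefore satisfies $|D\cap V_q|\le(1+8\sigma)a\max(|D|,u_0)$. At most $r$ of them have size below $u_0$, and $ru_0\le3\sigma k$. Hence

$$|H\cap V_q|\le(1+8\sigma)a\big(|H\setminus B|+3\sigma k\big)+\sigma ak,$$

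which implies (2). ∎

## B Proof of Theorem 2

We take $K\ge n_0$, so the theorem is trivial for $n<n_0$. We may thus assume that $n$ and $\ell$ are large in terms of $\eta$ and $\varepsilon$, and that $\ell\le\log n$. There are $O(\log^4n)$ runs.

### B.1 Precision

A round of Step 3 moves fewer than $g+2\ell\le2g$ nodes, so $|\mathcal L|\le4\hat m/\delta$. The list depends only on $W$. Given $W$, the nodes of $W\setminus A$ belong to $R$ independently, each with probability at most $1/\Lambda$. For large $\Lambda$,

$$\mathbb P\big(|(\mathcal L\cap R)\setminus A|\ge\delta^2\hat m\big)\le2^{4\hat m/\delta}\Lambda^{-\delta^2\hat m}\le e^{-\hat m}\le n^{-16}.$$

A candidate has at least $\delta\hat m$ nodes. So, with probability at least $1-1/(2n)$, every candidate has at most a $\delta$ fraction of its nodes outside $A$. This proves (a).

### B.2 Recall

**Setup.** For $m>ak$, the bound in (b) equals $(m-ak)/(1-a)-\eta m$, which increases with $m$. For $m\le ak$ it is trivial. We may therefore round $\alpha$ up to a dyadic level $\hat\alpha$.

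Put $Y=R\cap A$, $m=|Y|$, $\beta=m/k$ and $a_0=\alpha'(k,K\hat\alpha/2)$. It suffices to prove (b) at each dyadic level with $a_0$ in place of $a$. We may assume that $a_0\le1-\eta$ and $\psi(\beta,a_0)\le1-\eta$. In particular $K\hat\alpha/2<1$, so the algorithm uses this level once $K\ge2\Lambda$.

From now on let $a=\max(a_0,\delta\beta)$. Then

$$\delta m\le ak<m,\qquad 1-a\ge\eta,\qquad \psi(\beta,a)\le\psi(\beta,a_0)+\delta.$$

Consider a run with $\hat m\in[m,2m)$, $\hat k\in[k,2k)$, and

$$(1-2\delta)\frac{1-a}{a}\le\theta\le(1-\delta)\frac{1-a}{a}.\tag{6}$$

Such a run exists by the choice of grids. Put $q=(\Lambda+1)\hat\alpha$. We can couple $W$ with a set $Z\sim V_q$ so that $Y\subseteq W\subseteq Y\cup Z$.

**The good event.** Call a nonempty set $Q$ *admissible* if $|Q|\le m/\ell$ and $Q$ lies in a connected set of size at most $4k$. For each admissible $Q$, fix one such connected set $B_Q$ in advance. There are at most $(n+1)^{m/\ell}\le e^{C'm}$ admissible sets, where $C'=2/(c_0\varepsilon)$.

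Apply Proposition 4 with $C=(C'+4)/\delta$ and a small $\zeta$, depending only on $\eta$, that is fixed below. Its hypotheses hold if $K\ge2K_0(\Lambda+1)$ and $K\ge K_0/\delta$. With probability at least $1-2e^{-4m}$, inequality (2) holds for $Z$ with $B=S$ and with every $B=B_Q$. Summed over all levels, the failure probability is below $1/(2n)$. Assume that this good event holds.

**Claim 1.** *At most $(\psi(\beta,a_0)+5\delta)m$ nodes of $Y$ belong to no chosen group.*

Root a spanning tree of $S$ and mark these nodes, except for the root. Apply Lemma A.1 with $t=\ell$. Suppose that $D_i$, $i\ge1$, has $j_i$ marks. By maximality, those marked nodes do not form a group. So $D_i\cup\{v_i\}$ has more than $\theta j_i+1$ nodes outside $W$, and hence $|D_i\setminus Y|>\theta j_i$.

The sets $D_i$ are disjoint and $|S\setminus Y|=k-m$. The number of nodes in question is therefore at most

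$$\frac{k-m}{\theta}+\ell\le\frac{\psi(\beta,a)\,m}{1-2\delta}+\delta m\le\big(\psi(\beta,a_0)+5\delta\big)m.$$

**Claim 2.** *If $|U\cap Y|\ge\delta\hat m$ at the start of a round, then the round lists at least $\delta g/2$ new nodes of $Y$.*

Apply (1) with $T'$ a spanning tree of $S$. Since $\pi(S)\ge2\hat k$,

$$2\lambda|T_0\cap U|-(|T_0|-1)\ge4\hat k-2(k-1).$$

Thus $2\lambda|T_0\cap U|\ge|T_0|+\hat k$. By averaging, $|T\cap U|\ge\hat k/(2\lambda)=g$. So the set $X$ of nodes moved in this round satisfies $g\le|X|\le2g\le m$.

Choose one node of $T$ from each moved group. These nodes form an admissible set $Q$ with $|Q|\le|X|/\ell$. Let $P$ be the union of the witnesses of the moved groups, and put

$$D=P\setminus(S\cup B_Q),\qquad h=|(S\cup B_Q\cup D)\cap Z|.$$

Since $X\subseteq P\cap W$, we have $|X\setminus Y|\le h$.

Every witness is connected and meets $Q$. So every component of $G[D]$ is adjacent to $S$ or to $B_Q$. Attach each component to one of them, and apply (2) to the two resulting connected sets. This gives

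$$h\le(1+\zeta)a|D|+2\zeta m.$$

On the other hand, $D\cap W\subseteq Z$ because $D$ avoids $S$. The definition of a witness then gives

$$|D|\le h+\theta|X|+|Q|.$$

Take $\zeta<\eta$, so that $1-(1+\zeta)a\ge(1-a)(1-\zeta/\eta)>0$. Combine the last two displays and divide by $(1-a)|X|$. Using (6) and $m\le4|X|/\delta$, we obtain

$$\Big(1-\frac\zeta\eta\Big)\frac{h}{|X|}\le(1+\zeta)(1-\delta)+\frac1\eta\Big(\frac1\ell+\frac{8\zeta}{\delta}\Big).$$

For small $\zeta$ and large $\ell$, this yields $h\le(1-\delta/2)|X|$. Hence $|X\cap Y|\ge\delta g/2$, as claimed.

**Conclusion.** We have $(8/\delta^2)(\delta g/2)=\hat m\ge|Y|$. By Claim 2, fewer than $\delta\hat m\le2\delta m$ nodes of $Y$ remain in unlisted groups after the last round. By Claim 1,

$$|\mathcal L\cap R|\ge\big(1-\psi(\beta,a_0)-7\delta\big)m\ge3\delta m\ge\delta\hat m.$$

So this run produces a candidate. The output is at least as large, and by B.1 at most a $\delta$ fraction of it lies outside $A$. Therefore $|\hat A\cap A|\ge(1-\psi(\beta,a_0)-8\delta)m$, which proves (b).

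### B.3 Time complexity

The prizes are integers with $O(\log n)$ bits, so Step 3 takes time $O(|E|\log^2n)$. It remains to implement Step 2.

Contract each component of $G[W]$ to a node $x$ of weight $w(x)=0$, and give every other node weight $1$. No two nodes of weight zero are adjacent. A set of $j$ nodes of $W$, with $\ell\le j<2\ell$, is a group exactly when its image lies in a connected set of weight at most $\theta j+1$.

For each $j$, there is a family of $2^{O(j)}\log n$ colorings $V\to[j]$ such that every $j$-set gets distinct colors under one of them. It can be built in time $2^{O(j)}n\log n$ (Naor, Schulman, and Srinivasan 1995). We process all $j$ and all colorings in turn. A node of $W$ is *unused* until it is placed in a chosen group.

For nonempty $I\subseteq[j]$ and integers $w(x)\le s\le\theta j+1$, let $\Gamma(x,I,s)$ be the following statement: some connected set of weight at most $s$ contains $x$ and contains unused nodes of all colors in $I$. Out-of-range statements are false. By decomposing a tree at $x$, we see that $\Gamma(x,I,s)$ is the OR of:

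- the inputs "$v$ is unused", for $v\in W$ of color $i$ inside $x$, if $I=\{i\}$;
- $\Gamma(y,I,s-w(x))$, over neighbors $y$ of $x$;
- $\Gamma(x,I_1,s_1)\wedge\Gamma(x,I\setminus I_1,s_2)$, over $\emptyset\ne I_1\subsetneq I$ and $s_1+s_2=s+w(x)$.

Each dependency lowers $(|I|,s,-w(x))$ lexicographically. These relations therefore form an acyclic monotone circuit of size $O(3^j|E|(\theta j+2)^2)$. Its output is the OR of $\Gamma(x,[j],\lfloor\theta j+1\rfloor)$ over all $x$.

Each OR gate keeps a linked list of its true inputs. While the output is true, trace back along true inputs to find a group, in time $O(j(\theta j+2))$. Mark its nodes as used and propagate the changes. Each wire switches from true to false at most once, so the total propagation time is linear in the circuit size.

A group disjoint from all chosen groups would have kept the output true for some coloring. So the final family is maximal. The total time over all runs is $2^{O(\ell)}|E|\beta_0^{-2}(\log n)^{O(1)}$, which is $O(|E|n^\varepsilon\beta_0^{-2})$ for small $c_0$. ∎

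## C Proofs of Theorem 1 and Corollary 3

### C.1 Proof of Theorem 1

Write $a_0=\alpha'(k,\alpha/K)$, so $a=(1-\eta)a_0$. We may assume $\psi(\beta,a)>\eta$. Put

$$h=\lfloor\psi(\beta,a)m\rfloor\ge\eta m/2,\qquad N=k-m+h,\qquad \xi=\eta^2/2.$$

The definition of $\psi$ gives $h\le aN$, both when $a<\beta$ and when $a\ge\beta$. Take $K_0$ from Proposition 4 with $\zeta=\eta/10$ and $C=1$. Put $q=K_0\alpha/K$. Throughout, $K$ is large in terms of $\eta$ and $K_0$.

**Step 1: noise contains the part to be hidden.** We claim that $\alpha'(N,q)>a_1:=(1-\eta/2)a_0$.

Suppose not. Since $a_1N\ge h\ge K_0\log n$, Proposition 4 applies with size $N$, bound $a_1$, density $\alpha/K$, and each singleton as $B$. With probability at least $1-1/n$, every connected $k$-set then has at most $(1+2\zeta)a_1k$ nodes in $V_{\alpha/K}$. Hence

$$a_0k\le(1+2\zeta)a_1k+1\le(1+3\zeta)a_1k<a_0k,$$

a contradiction.

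So the largest number of nodes of $V_q$ in a connected $N$-set has mean at least $h$. It is an integer bounded by $n$, so it is at least $h$ with probability at least $1/n$.

**Step 2: the prior.** On that event, choose a connected $N$-set $S_0$, a set $Y_0\subseteq S_0\cap V_q$ of size $h$, and a node $v\in S_0$. Fix in advance a breadth-first ordering of $V$ from each node. Let $F$ be the shortest prefix, possibly empty, of the ordering from $v$ such that $|Y_0\cup F|=m$.

Put $A=Y_0\cup F$. It lies in the connected set $S_0\cup F$, which has at most $N+m-h=k$ nodes. So $A$ is a valid affected set.

There are at most $2n^2$ possible prefixes. Some fixed $F$ therefore occurs with probability at least $1/(2n^3)$. For this $F$,

$$\mathbb P(|F\cap V_q|\ge\xi m)\le2^mq^{\xi m}\le1/(4n^3).$$

Condition on the event that this $F$ occurs and $|F\cap V_q|<\xi m$. The resulting law of $A$ is our prior. We have $|F|\le m-h+\xi m$. The random part $H=A\setminus F$ lies in $V_q$, so

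$$\mathbb P(I\subseteq H)\le4n^3q^{|I|}\quad\text{for every set }I.\tag{7}$$

**Step 3: $H$ cannot be found.** Let $\mathbb P_0$ be the law of the p-values when only $F$ is affected. Given $H$, the likelihood ratio with respect to $\mathbb P_0$ is

$$f_H=\alpha^{-|H|}\,\mathbf 1\{p_v\le\alpha\text{ for all }v\in H\}.$$

It satisfies $\mathbb E_0f_Hf_{H'}=\alpha^{-|H\cap H'|}$. Let $\bar f$ be its prior average. Under the Bayesian model, $\mathbb P(\bar f\le\xi)=\mathbb E_0[\bar f;\bar f\le\xi]\le\xi$.

Let $H^*$ be a posterior sample, and let $H'$ be an independent prior sample. By Bayes' rule and (7),

$$\begin{aligned}\mathbb P\big(|H\cap H^*|\ge\xi m,\ \bar f>\xi\big)&\le\xi^{-1}\,\mathbb E\big[\alpha^{-|H\cap H'|};\ |H\cap H'|\ge\xi m\big]\\&\le\frac{4n^3}{\xi}\sum_{i\ge\xi m}\binom mi\Big(\frac q\alpha\Big)^i\\&\le\frac{4n^3}{\xi}\,2^m\Big(\frac{K_0}K\Big)^{\xi m}\le\xi.\end{aligned}$$

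Let $\rho_v$ be the posterior probability that $v\in H$. Then $\mathbb E\sum_v\rho_v^2=\mathbb E|H\cap H^*|\le3\xi m$. Since $\rho_v\le\eta+\rho_v^2/(4\eta)$,

$$\mathbb E|\hat A\cap H|=\mathbb E\sum_{v\in\hat A}\rho_v\le\eta\,\mathbb E|\hat A|+\tfrac38\eta m.$$

Adding $|F|\le(1-\psi(\beta,a))m+1+\eta m/4$ proves the stated inequality on average over the prior. It therefore holds for some $A$. ∎

### C.2 Proof of Corollary 3

Apply both theorems with $\eta_1=\eta^2/4$, and take the larger constant $K$.

For the lower bound, use $|\hat A|\le m+|\hat A\setminus A|$ in Theorem 1. This gives

$$\mathcal R\ge\psi\big(\beta,(1-\eta_1)\alpha'(k,\alpha/K)\big)-2\eta_1.$$

For $a<\beta$, the derivative of $\psi(\beta,a)$ in $\log a$ is $\psi/(1-a)\le1/\eta$. Removing the factor $1-\eta_1$ therefore changes $\psi$ by at most $2\eta_1/\eta=\eta/2$.

For the upper bound, if $\alpha'(k,K\alpha)\ge\beta$, use $\hat A=\emptyset$. Otherwise Theorem 2 with $\beta_0=1/n$ gives risk at most $\psi(\beta,\alpha'(k,K\alpha))+3\eta_1+1/m$.

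Finally, $\varphi(i)=\psi(\beta,\alpha'(k,2^{-i}))$ is nonincreasing with values in $[0,1]$. With $s=\lceil\log_2K\rceil$, the differences $\varphi(i-s)-\varphi(i+s)$ sum to at most $2s$. At most $2s/\eta$ of them exceed $\eta$. ∎

## D Proofs for Gaussian Signals

Write $d=d_k$.

**Proof of (3).** We count connected sets by the percolation argument of Kesten (1982). A connected $k$-set containing $v$ is the component of $v$ in $V_{1/d}$ with probability at least

$$d^{-k}(1-1/d)^{(d-1)k}\ge(ed)^{-k}.$$

For fixed $v$ these events are disjoint, so there are at most $n(ed)^k$ connected $k$-sets. Each satisfies $\mathbb Eq^{-|S\cap V_q|}\le2^k$. Jensen's inequality gives $q^{-k\alpha'(k,q)}\le n(2ed)^k$. ∎

**Proof of Theorem 5(a).** Take $A=S$ and $\alpha=d^{-1-\gamma}\ge n^{-2}$. The normal critical value at this level is at most $\sqrt{2(1+\gamma)\log d}$, and $\mu$ exceeds it by an amount tending to infinity. Hence $\beta=m/k\to1$ in probability.

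By (3), eventually $a=\alpha'(k,K\alpha)\le1/(1+\gamma)+o(1)\le1-\eta$. So $\psi(\beta,a)\to0$ in probability. Apply Theorem 2 conditionally on the p-values in $S$. ∎

**Proof of Theorem 5(b).** Fix a small $\sigma>0$. Apply Lemma A.1 with $t=\lfloor\sigma k\rfloor$ to a set attaining $d_k$. One of the pieces is a connected set $B$ with $|B|\le2\sigma k$ and $|N[B]|\ge\sigma dk/3$.

Put $\Omega=N[B]\setminus B$ and $h=k-|B|$. Let $S=B\cup H$, where $H$ is a uniformly random $h$-subset of $\Omega$. Then $S$ is connected.

An output with more than $k/\sigma$ nodes has F-score at most $2\sigma$. At that cost, we may assume $|\hat A|\le k/\sigma$.

Put $f_v=\exp(\mu x_v-\mu^2/2)$ and $\tau=d^{1-\gamma}$. For $v\in H$, the variable $\log f_v$ has mean at most $(1-\gamma)^2\log d$ and variance at most $2\log d$. So the expected number of $v\in H$ with $f_v>\tau$ is $o(k)$.

Write $H$ as a uniform $(h-1)$-subset $H^-$ plus one further uniform node. Let $\mathbb E^-$ denote expectation when only $B\cup H^-$ is affected. A change of measure at the extra node gives

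$$\begin{aligned}\mathbb E\sum_{v\in H}\mathbf 1\{v\in\hat A,\ f_v\le\tau\}&=\frac{h}{|\Omega|-h+1}\,\mathbb E^-\sum_{v\in\Omega\setminus H^-}f_v\,\mathbf 1\{v\in\hat A,\ f_v\le\tau\}\\&\le\frac{\tau k/\sigma}{\sigma d/3-1}=o(k).\end{aligned}$$

Thus $\mathbb E|\hat A\cap S|\le(2\sigma+o(1))k$. The original estimator has expected F-score at most $6\sigma+o(1)$ under this prior. Letting $\sigma\to0$ completes the proof. ∎
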